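# Tight Bounds on Subgraph Domatic Number and Cost of Stateless Decoding under Symmetric Transition Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a code that must follow the edges of an undirected transition graph $G$, the largest message alphabet with a stateless decoder is the *subgraph domatic number* $S(G)$. The known lower bounds on $S(G)$ deteriorate as the maximum degree grows. This paper shows that the maximum degree can be removed from these bounds. For every sufficiently large $M$, any graph with minimum degree or edge density at least $M(\ln M+20\ln\ln M)$ has a subgraph with $M$ disjoint dominating sets. The statement becomes false when $20$ is replaced by $-4$. Consequently, if a zero-delay code whose decoder has memory carries $b$ bits per word, the worst-case cost of making the decoder stateless is $\log_2(b\ln 2)+o(1)$ bits as $b\to\infty$, however many words there are. The proof gives a randomized polynomial-time approximation of $S(G)$ with ratio $(1+o(1))\ln S(G)$. We also show that no such bound holds for directed graphs, even if every node has equal in-degree and out-degree.

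## I. Introduction

On an on-chip bus, some pairs of words should not be sent one after the other, because the resulting transition causes capacitive crosstalk. A crosstalk avoidance code therefore generates a walk on a graph whose nodes are words and whose edges are the harmless transitions. Rewritable memories with restricted state changes lead to the same model. In both settings one prefers a *stateless decoder*, which recovers the message from the current word alone, since one corrupted word then spoils only one message.

Victor and Keutzer [3] studied bus codes whose decoder remembers the previous word. Wadayama, Izumi and Ono [2] introduced the subgraph domatic partition (SubDP) problem to describe stateless decoders. Wadayama and Izumi [1] applied its undirected version to $(p,q)$-transition free graphs. Their lower bound takes a subgraph whose minimum degree is at least the edge density $\epsilon(G)$, and then applies a theorem of Feige et al. [4]. The outcome is

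$$S(G)\ge(1-o(1))\,\frac{\epsilon(G)+1}{\ln\Delta(G)},\tag{1}$$

where $\Delta(G)$ is the maximum degree.

Bound (1) says nothing when a few words have a huge number of neighbors. For the ordinary domatic number this defect is unavoidable: Zelinka [5] found graphs with arbitrarily large minimum degree and domatic number two. The SubDP problem, however, allows the designer to discard words. This raises the following question.

> Does high edge density alone force a large SubDP number? If so, how much density is needed for $M$ messages?

Applying (1) to a better subgraph does not settle the question. Pyber, Rödl and Szemerédi [10] constructed graphs of unbounded edge density without 3-regular subgraphs. They also proved that density $C\ln\Delta$ forces such a subgraph, where $C$ is an absolute constant. Hence the right-hand side of (1) is bounded on *every* subgraph of their graphs.

This paper proves that the density needed is $M(\ln M+O(\ln\ln M))$, and that the same value is the threshold for the minimum degree (Theorems 1 and 2). This determines the worst-case cost of stateless decoding over all symmetric constraints. It also improves the $O(\ln\Delta(G))$ approximation ratio of [2] to $(1+o(1))\ln S(G)$. Theorem 3 shows that symmetry cannot be weakened to equality of in-degrees and out-degrees.

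Theorems 1 and 2 are asymptotic in $M$, and we do not optimize the constants. On the $(p,q)$-transition free graphs the improvement over (1) is a constant factor, so it does not alter the rates obtained in [1].

The closest earlier results partition the whole graph under additional hypotheses. Yuster [6] treated almost regular graphs. Chen, Kim, Tait and Verstraëte [7] obtained $(1-o(1))d/\ln d$ total dominating sets in $d$-regular graphs. Chuet et al. [8] studied hereditary classes in which the domatic number grows with the minimum degree. For arbitrary graphs, Girão et al. [9] proved that average degree $O(t\log^2t)$ forces $t$ disjoint connected sets, each dominating the later ones. There the domination runs in one direction only, whereas a code needs it in both. To our knowledge, no lower bound on $S(G)$ that tends to infinity with $\epsilon(G)$ alone has been published.

## II. Preliminaries

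### A. Notation

Graphs are finite, simple and nonempty, and they are undirected except in Section VI. For $G=(V,E)$, we write $\delta(G)$ for the minimum degree and $\epsilon(G)=|E|/|V|$ for the edge density. The *degeneracy* is

$$\eta(G)=\max_{H\subseteq G}\delta(H).$$

It satisfies $\eta(G)\ge\epsilon(G)$ [17]. The notation $[a,b]$ stands for the integers from $a$ to $b$. The *load* of an indexed family of sets is the largest number of its members that contain a common element.

### B. SubDP number and full colorings

A set of nodes is *dominating* if every other node has a neighbor in it. The domatic number $D(G)$ is the largest number of parts in a partition of $V$ into dominating sets.

**Definition 1 (SubDP number [1], [2]).** $S(G)=\max_{H\subseteq G}D(H)$.

**Definition 2 (Full coloring).** An $M$-coloring of the nodes of a graph is *full* if every node has a neighbor of each of the $M$ colors.

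Full colorings are the coupon colorings of [7]. Their color classes are dominating sets, so a subgraph with a full $M$-coloring certifies $S(G)\ge M$.

### C. Tools

Besides the max-flow min-cut theorem and standard tail bounds, we use two results.

*Local lemma* [13], [15]. Suppose that each of finitely many events is determined by some of a collection of independent variables and has probability at most $\beta$. Suppose also that each event shares variables with at most $T$ events, itself included. If $e\beta T\le1$, then some outcome avoids all the events. The Moser–Tardos algorithm finds such an outcome with an expected number of resamplings linear in the number of events.

*Beck–Fiala theorem* [14]. Let $\mathcal F$ be a family of subsets of a finite set $A$ with load at most $t$, and let $0\le z\le1$. Then one can find, in polynomial time, a set $A'\subseteq A$ such that

$$\bigl||A'\cap F|-z|F|\bigr|\le t\qquad\text{for all }F\in\mathcal F.$$

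## III. Codes for symmetric transition constraints

Let the nodes of $G$ be the available words. Two consecutive words must be equal or adjacent.

**Definition 3 (Zero-delay code).** A zero-delay code with $M$ messages consists of an initial word $x_0$ and a rule that assigns a word $x_t$ to each sequence $(m_1,\dots,m_t)\in[1,M]^t$. The word $x_t$ must be equal or adjacent to $x_{t-1}$, and $m_t$ must be determined by $x_0,\dots,x_t$.

The encoder and the decoder may both have unlimited memory. The largest possible $M$ is $\eta(G)+1$, by the pruning argument of [3], which we recall.

Let $U$ be the set of words that a code can use. After any history, the $M$ possible messages must produce $M$ distinct next words. Thus the subgraph induced by $U$ has minimum degree at least $M-1$. Conversely, in a subgraph of minimum degree $\eta(G)$, one can label $\eta(G)+1$ possible successors of each word by the messages.

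If the decoder is stateless, the optimum is $S(G)$ [1], [2]. The decoder outputs the index of the dominating set that contains the received word. In particular,

$$S(G)\le\eta(G)+1,\tag{2}$$

and the cost of stateless decoding is the ratio of the two sides of (2).

## IV. Lower bound on SubDP number

In this section we prove the main result.

**Theorem 1.** *There is an absolute constant $M_0$ with the following property. If $M\ge M_0$ is an integer and*

$$\eta(G)\ge M(\ln M+20\ln\ln M),$$

*then some subgraph of $G$ has a full $M$-coloring. In particular, $S(G)\ge M$.*

From now on $M$ is sufficiently large. We put $L=\ln M$ and

$$d=\lceil M(L+20\ln L)\rceil,\qquad \ell=\lceil M(L+6\ln L)\rceil,\qquad r=\lceil12M\ln L\rceil,$$

$$s=\lceil M/L\rceil,\qquad W=\exp(M/L^5).$$

Note that $s\le M\le\ell\le d\le2ML$.

The plan is to give each node two sets of neighbors. A large set $P$ supplies almost all colors, and a small set $Q$ supplies the rest. Only the sets $Q$ need to have small load; the load of the sets $P$ may be almost exponential in $M$. If such sets do not exist, then $G$ contains an unbalanced bipartite graph, and we continue inside it.

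The alternative between bounded degrees and an unbalanced bipartite subgraph is familiar from Kühn and Osthus [11] and from Ma and Wu [12]. Repeated use of the local lemma for domatic partitions appears in [4] and [6].

### A. Coloring in two rounds

**Lemma 1.** *Let $(P(a))_{a\in A}$ and $(Q(a))_{a\in A}$ be families of subsets of a finite set $X$, with $|P(a)|=\ell$ and $|Q(a)|=s$. Suppose that their loads are at most $W$ and $14d$, respectively. Then $X$ has an $M$-coloring in which every $P(a)\cup Q(a)$ contains all colors.*

(Proof of Lemma 1) *First round.* Independently for each element of $X$, *reserve* it with probability $1/L$, and otherwise give it a uniformly random color. A given color is received with probability $\theta=(1-1/L)/M$.

Say that $a$ *lacks* the color $c$ if no element of $P(a)$ receives $c$. For $x\in X$, define the list

$$\Lambda(x)=\{c:\text{ some $a$ with $x\in Q(a)$ lacks $c$}\}.$$

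Let $t=\lceil M/L^4\rceil$. We avoid two kinds of events:

- $E_x$: the list $\Lambda(x)$ has at least $t$ colors.
- $F_a$: fewer than $s/(2L)$ elements of $Q(a)$ are reserved.

If $E_x$ occurs, there are colors $c_1<\dots<c_t$ and indices $a_1,\dots,a_t$ such that $x\in Q(a_i)$ and $a_i$ lacks $c_i$ for each $i$. Fix these choices, and let $\nu(y)$ be the number of $i$ with $y\in P(a_i)$. The element $y$ must avoid $\nu(y)$ distinct colors. The probability that all elements do so is

$$\prod_y(1-\theta\nu(y))\le e^{-\theta\ell t}.$$

We have $\theta\ell\ge L+6\ln L-2$. The union bound therefore gives

$$\Pr[E_x]\le\binom Mt(14d)^te^{-\theta\ell t}\le\left(eL^4\cdot28ML\cdot\frac{e^2}{ML^6}\right)^t=\left(\frac{28e^3}{L}\right)^t\le e^{-M/L^4}.$$

The Chernoff bound gives $\Pr[F_a]\le e^{-s/(8L)}\le e^{-M/L^4}$.

Each event depends on at most $14d^2$ elements. Each element is involved in at most $Ws$ events $E_x$ and at most $14d$ events $F_a$. We may thus take

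$$T=14d^2(Ws+14d)=\exp\bigl(M/L^5+O(L)\bigr),$$

and the local lemma applies. Fix an outcome in which none of the events occurs.

*Second round.* Each reserved element $x$ independently takes a uniformly random color from $\Lambda(x)$, or an arbitrary color if its list is empty.

Suppose that $a$ lacks $c$. Then $c$ lies in the list of every reserved element of $Q(a)$. There are at least $M/(2L^2)$ such elements, and each list has at most $M/L^4$ colors. Hence the probability that none of them takes $c$ is at most $e^{-L^2/2}$.

This event shares variables with at most $s\cdot14d\cdot M\le e^{4L}$ events of the same kind. By the local lemma, some outcome supplies every lacking color. $\square$

The next lemma either produces sets of small load or exhibits an obstruction.

**Lemma 2.** *Let $(N(a))_{a\in A}$ be a family of $m$-element subsets of $X$, let $j\in[0,m-1]$, and let $\rho>0$. Suppose that for every nonempty $Y\subseteq X$, at most $\rho|Y|$ indices $a$ satisfy $|N(a)\cap Y|>j$. Then there are subsets $N'(a)\subseteq N(a)$ of size $m-j$ whose load is at most $\lceil\rho(m-j)\rceil$.*

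(Proof of Lemma 2) Put $K=\lceil\rho(m-j)\rceil$. Build a network with the following arcs:

- an arc of capacity $m-j$ from the source to each $a\in A$;
- an arc of capacity $1$ from $a$ to each $x\in N(a)$;
- an arc of capacity $K$ from each $x\in X$ to the sink.

Consider a cut, and let $Y$ be the part of $X$ on its source side. An index $a$ with $|N(a)\cap Y|\le j$ contributes at least $m-j$ to the cut, whichever side it lies on. The capacity of the cut is therefore at least

$$(m-j)(|A|-\rho|Y|)+K|Y|\ge(m-j)|A|.$$

An integral maximum flow gives the required subsets. $\square$

### B. Unbalanced bipartite subgraphs

**Lemma 3.** *Let $H$ be a bipartite graph with sides $A$ and $X$. Suppose that all degrees in $A$ are at most $d$ and all degrees in $X$ are at least $4d$. Then $A$ has an $M$-coloring in which every node of $X$ has neighbors of all colors.*

(Proof of Lemma 3) Select $4d$ neighbors of each $x\in X$, and color $A$ uniformly at random. The selected neighbors of $x$ miss some color with probability at most $Me^{-4d/M}\le M^{-3}$. The local lemma applies with $T=4d^2$. $\square$

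Let $\pi(j)$ be the probability that $j$ independent uniform colors include all $M$ colors. We need two estimates:

$$\pi(j)\ge\tfrac12\quad\text{for }j\ge M(L+1),\qquad\qquad\pi(r)\ge e^{-3M/L^6}.\tag{3}$$

The first follows from the union bound. For the second, draw $Z$ colors, where $Z$ is Poisson with mean $r/2$. All colors appear with probability

$$(1-e^{-r/(2M)})^M\ge(1-L^{-6})^M\ge e^{-2M/L^6}.$$

Moreover, $\Pr[Z>r]\le2^{-r}\,\mathbb E[2^Z]=2^{-r}e^{r/2}\le e^{-M}$. Hence $\pi(r)\ge e^{-2M/L^6}-e^{-M}$, which proves (3).

When one side of a bipartite graph is large enough, we can afford to keep only those of its nodes that happen to see every color.

**Lemma 4.** *Let $A$ and $X\ne\emptyset$ be disjoint sets of nodes of $G$, and suppose that every node of $A$ has at least $j$ neighbors in $X$. If $\pi(j)|A|\ge4d|X|$, then some subgraph of $G$ has a full $M$-coloring.*

(Proof of Lemma 4) By averaging, $X$ has a coloring in which at least $4d|X|$ nodes of $A$ have neighbors of all colors. Keep only these nodes of $A$. From each of them keep $M$ edges to $X$, one for each color.

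As long as some $x\in X$ has degree less than $4d$, delete $x$ together with all its remaining neighbors. At most $(4d-1)|X|$ nodes of $A$ are deleted, so some survive. Each survivor retains all its $M$ edges. Lemma 3 now colors the survivors and completes a full coloring. $\square$

### C. Choice of subgraph

(Proof of Theorem 1) Passing to a subgraph, we may assume that $\delta(G)\ge d$. Define

$$d_i=d-2is,\qquad\rho_i=2^i\cdot\frac{3d}{s},\qquad I=\lceil\log_2(3s)\rceil.$$

Since $I\le\log_2M$, we have $2Is\le3M$. Consequently,

$$d_I\ge\ell+r,\qquad d_I\ge M(L+1),\qquad\rho_I\ge9d.\tag{4}$$

*Step 1: the sets $P$.* If the hypothesis of Lemma 4 holds somewhere in $G$ with $j=r$, we are done. Assume that it does not. Then for every nonempty $Y\subseteq V$, at most $(1+4d/\pi(r))|Y|$ nodes have more than $r$ neighbors in $Y$; the term $1$ accounts for the nodes of $Y$ itself. By (3),

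$$\lceil d(1+4d/\pi(r))\rceil\le W.$$

Lemma 2 with $j=r$ and the first inequality in (4) now give the following property.

> $(\ast)$ Let $m\in[d_I,d]$. Suppose that each node $a$ of some set is assigned a set $N(a)$ of $m$ of its neighbors. Then there are sets $P(a)\subseteq N(a)$ of size $\ell$ with load at most $W$.

For $i\in[1,I]$, call $(A,X)$ an *$i$-pair* if $A$ and $X\ne\emptyset$ are disjoint sets of nodes, $|A|\ge\rho_i|X|$, and every node of $A$ has at least $d_i$ neighbors in $X$. If an $I$-pair exists, then Lemma 4 applies with $j=d_I$, by (3) and (4). We may therefore assume that there is no $I$-pair.

*Step 2: there is no $1$-pair.* For each $a\in V$, fix a set $N(a)$ of $d$ neighbors. For any nonempty $Y$, at most $(\rho_1+1)|Y|$ nodes have more than $d-s$ neighbors in $Y$, since otherwise those outside $Y$ would form a $1$-pair with $Y$.

Lemma 2 gives sets $Q(a)\subseteq N(a)$ of size $s$ with load at most $(\rho_1+1)s=6d+s\le14d$. Take the sets $P(a)$ from $(\ast)$. Lemma 1 then gives a full coloring of $G$ itself.

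*Step 3: there is a $1$-pair.* Let $i<I$ be the largest index for which an $i$-pair $(A,X)$ exists. Form a bipartite graph by keeping exactly $d_i$ edges from each node of $A$ to $X$. Apply the following deletions for as long as possible:

- delete a node of $X$ whose current degree is less than $\rho_is$;
- delete a node of $A$ that has lost at least $s$ edges.

Deletions of the first kind remove fewer than $\rho_is|X|$ edges in total. Each deleted node of $A$ accounts for at least $s$ of these edges. Thus fewer than $\rho_i|X|\le|A|$ nodes of $A$ are deleted.

What remains is a bipartite graph $H_0$ with nonempty sides $A_0$ and $X_0$. Its degrees in $A_0$ lie between $d_i-s$ and $d$, and its degrees in $X_0$ are at least $\rho_is$.

For each $a\in A_0$, fix a set $N(a)$ of $d_i-s$ neighbors in $H_0$. There is no $(i+1)$-pair. Hence, for every nonempty $Y\subseteq X_0$, fewer than $\rho_{i+1}|Y|$ nodes $a\in A_0$ satisfy

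$$|N(a)\cap Y|>d_i-2s=d_{i+1}.$$

Lemma 2 gives sets $Q(a)\subseteq N(a)$ of size $s$ with load at most $\rho_{i+1}s=2\rho_is$.

This load may be too large for Lemma 1. However, it is at most twice our lower bound on the degrees in $X_0$, so we can thin out $A_0$. For each $x\in X_0$, consider two subsets of $A_0$: the neighborhood of $x$ in $H_0$, and the set $\{a:x\in Q(a)\}$. The family of all these subsets has load at most $d+s\le2d$. Apply the Beck–Fiala theorem with

$$z=\frac{6d}{\rho_is}=2^{1-i}\le1.$$

We obtain $A_1\subseteq A_0$ with two properties:

- every $x\in X_0$ has at least $6d-2d=4d$ neighbors in $A_1$, in the graph $H_0$;
- the family $(Q(a))_{a\in A_1}$ has load at most $12d+2d=14d$.

Let $H$ be the subgraph of $H_0$ induced by $A_1\cup X_0$. Since $d_i-s\ge d_I$, property $(\ast)$ supplies sets $P(a)\subseteq N(a)$ for $a\in A_1$. Lemma 1 colors $X_0$ so that every node of $A_1$ has neighbors of all colors. Lemma 3 colors $A_1$ so that every node of $X_0$ has neighbors of all colors. Together they form a full coloring of $H$. $\square$

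### D. Approximation algorithm

**Corollary 1.** *There is a randomized algorithm, with expected running time polynomial in $|V|$, that behaves as follows. Given a graph $G$ for which $\eta=\eta(G)$ is sufficiently large, it finds a subgraph and a domatic partition of that subgraph into*

$$\left\lfloor\frac{\eta}{\ln\eta+20\ln\ln\eta}\right\rfloor$$

*parts. Its approximation ratio for the SubDP problem is at most $(1+o(1))\ln S(G)$ as $S(G)\to\infty$.*

(Proof of Corollary 1) The displayed value of $M$ satisfies the hypothesis of Theorem 1. A subgraph of minimum degree $\eta$ is found by repeatedly deleting a node of least degree.

Start at Step 2, and carry out every use of Lemma 2 by a maximum flow computation. If the flow is too small, a minimum cut gives a set $Y$ that violates the hypothesis of Lemma 2. There are two cases.

- If this happens for the sets $Q$, we obtain a $1$-pair in Step 2 or an $(i+1)$-pair in Step 3. We restart Step 3 with this pair, or apply Lemma 4 if it is an $I$-pair. There are at most $I$ restarts.
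- If it happens for the sets $P$, we obtain the hypothesis of Lemma 4 with $j=r$.

The coloring of $X$ in Lemma 4 is found by the method of conditional expectations, with the required probabilities computed by inclusion–exclusion. Every use of the local lemma involves polynomially many events, each testable in polynomial time, so the Moser–Tardos algorithm applies. The approximation ratio follows from (2). $\square$

## V. Sharpness of the bound

### A. Dense graphs with small SubDP number

Random graphs are the standard examples with small domatic number [4], [7]. Here we must exclude all subgraphs at once. We use an unbalanced random bipartite graph, whose edge density is close to its typical degree on the large side.

**Theorem 2.** *For every sufficiently large integer $M$, there is a bipartite graph $G$ with*

$$\epsilon(G)\ge M(\ln M-4\ln\ln M)\qquad\text{and}\qquad S(G)<M.$$

(Proof of Theorem 2) Let $h=M-1$ and $\mu=h(L-3\ln L)$. Since $he^{-\mu/h}=hL^3/M$, we can fix an integer $n>\mu$ so large that

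$$h(1-\mu/n)^{n/h}\ge L^3/2.\tag{5}$$

Take disjoint sets $X$ and $A$ with $|X|=n$ and $|A|=2\lceil L\rceil n$. Join each pair in $A\times X$ independently with probability $\mu/n$. Let $A_0$ be the set of nodes of $A$ whose degrees lie between $\mu-M$ and $2\mu$, and let $G$ be the subgraph induced by $A_0\cup X$.

*Edge density.* By Chebyshev's inequality, a node of $A$ falls outside $A_0$ with probability at most $\mu/M^2\le L/M$. By Markov's inequality, $|A_0|\ge|A|/2\ge Ln$ with probability at least $1-2L/M$. In that case,

$$\epsilon(G)\ge(\mu-M)(1-1/L)\ge\mu-2M\ge M(L-4\ln L).$$

*SubDP number.* Suppose that $S(G)\ge M$. Merging parts if necessary, some subgraph $H$ has a domatic partition into exactly $M$ color classes. Every node of $H$ then has neighbors of at least $h$ colors.

Let $Y=V(H)\cap X$ and $y=|Y|\ge1$. The graph $H$ has at least $hy$ edges, and its degrees in $A_0$ are at most $2\mu\le2hL$. So $H$ contains at least $w=\lceil y/(2L)\rceil$ nodes of $A$. It therefore suffices to rule out the following event: for some nonempty $Y\subseteq X$ and some $M$-coloring of $Y$, there are $w$ nodes of $A$ that each have neighbors of at least $h$ colors in $Y$.

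Fix $Y$ and its coloring, and put $u=n/y\ge1$. Different nodes of $A$ have this property independently, with a common probability $\gamma$. Such a node needs at least $h$ neighbors in $Y$, so

$$\gamma\le\binom yh\left(\frac\mu n\right)^h\le\left(\frac{3L}{u}\right)^h.\tag{6}$$

For a second estimate, fix $h$ colors whose classes have sizes $y_1,\dots,y_h$, with sum at most $n$. A node has neighbors of all these colors with probability

$$\prod_{c=1}^h\bigl(1-(1-\mu/n)^{y_c}\bigr)\le\exp\Bigl(-\sum_{c=1}^h(1-\mu/n)^{y_c}\Bigr)\le e^{-L^3/2},$$

by convexity and (5). There are $M$ ways to choose the $h$ colors, so

$$\gamma\le Me^{-L^3/2}\le e^{-L^3/3}.\tag{7}$$

We have $y\le2Lw$ and $|A|/w\le8L^2u\le Mu$. For a fixed size $y$, the probability of the event is thus at most

$$\binom nyM^y\binom{|A|}{w}\gamma^w\le(eMu)^{y+w}\gamma^w\le\bigl((eMu)^{3L}\gamma\bigr)^w.$$

If $u\le M$, then (7) gives

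$$(eMu)^{3L}\gamma\le e^{9L^2-L^3/3}\le1/M.$$

If $u>M$, then $eMu\le u^3$ and $3L/u\le u^{-1/2}$, so (6) gives

$$(eMu)^{3L}\gamma\le u^{9L-h/2}\le1/M.$$

Each value of $w$ arises from at most $2L+1$ values of $y$. The total probability is therefore at most $(2L+1)/(M-1)$. Hence both claims of the theorem hold with positive probability. $\square$

### B. Worst-case cost of stateless decoding

The two theorems answer the question in Section I.

**Corollary 2.** *For all sufficiently large $x$,*

$$\left\lfloor\frac{x}{\ln x+20\ln\ln x}\right\rfloor\le\min_{\eta(G)\ge x}S(G)\le\min_{\epsilon(G)\ge x}S(G)\le\frac{x}{\ln x-5\ln\ln x}.$$

(Proof of Corollary 2) The first inequality follows from Theorem 1, and the second from $\eta(G)\ge\epsilon(G)$. For the third, let $M=\lceil x/(\ln x-5\ln\ln x)\rceil$. Then

$$\ln M-4\ln\ln M\ge\ln x-5\ln\ln x.$$

So Theorem 2 gives a graph with $\epsilon(G)\ge x$ and $S(G)\le M-1$. $\square$

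In coding terms, let $b=\log_2(\eta(G)+1)$ be the largest number of bits per word carried by any zero-delay code on $G$. Corollary 2 shows that, uniformly over all undirected graphs,

$$b-\log_2S(G)\le\log_2(b\ln2)+o(1)\qquad(b\to\infty).$$

The graphs of Theorem 2 attain this bound up to the $o(1)$ term. In contrast, (1) bounds the loss in terms of $\Delta(G)$, which can be arbitrarily large for fixed $b$.

## VI. Directed transition constraints

The SubDP problem was first posed for directed graphs [2]. There a coloring of a subgraph is *valid* if every node, together with its out-neighbors in the subgraph, carries all colors. The SubDP number is the largest number of colors in a valid coloring of a subgraph.

Theorem 1 fails for general directed graphs. A valid 2-coloring yields an even directed cycle, by always moving to the other color. Thomassen [16] constructed digraphs of arbitrarily large minimum out-degree with no even cycle.

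One might hope that equal in-degrees and out-degrees would be enough, since undirected graphs have this property. The following construction, which like Thomassen's begins with a pigeonhole argument, shows that they are not.

**Theorem 3.** *For every integer $k\ge2$, there is a directed graph with SubDP number at most $2$ in which each node has in-degree equal to its out-degree, and both are at least $k$.*

(Proof of Theorem 3) Let $X$ be a set of size $k4^k$, let $\Omega$ be the set of all maps $X\to\{0,1,2,3\}$, and put $K=|\Omega|$. For every ordering $\sigma=(\sigma_1,\dots,\sigma_K)$ of $\Omega$, choose a $k$-element set $T(\sigma)\subseteq X$ on which each of $\sigma_1,\dots,\sigma_k$ is constant. Such a set exists by the pigeonhole principle. We choose it as a function of $\sigma_1,\dots,\sigma_k$ only.

The nodes are the pairs $(j,\sigma)$ with $j\in[k,K]$, together with the elements of $\bigcup_\sigma T(\sigma)$. The arcs are as follows.

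- For $j>k$ and $i\in[1,k]$, there is an arc from $(j,\sigma)$ to $(j-1,\sigma')$, where $\sigma'$ is obtained from $\sigma$ by exchanging entries $i$ and $j$.
- For $x\in T(\sigma)$, there are arcs from $(k,\sigma)$ to $x$ and from $x$ to $(K,\sigma)$.

Every pair $(j,\sigma)$ has in-degree and out-degree $k$. Both degrees of a node $x\in X$ equal the number of $\sigma$ with $x\in T(\sigma)$, which is at least $(K-k)!\ge k$.

Suppose that a subgraph $H$ has a valid coloring with at least three colors. Merging colors, we may assume that they are $1,2,3$. Let $\chi\in\Omega$ record the colors on $X$, with value $0$ on elements outside $H$. We claim that

$$\chi\in\{\sigma_1,\dots,\sigma_j\}\quad\Longrightarrow\quad(j,\sigma)\notin V(H).$$

For $j=k$, all out-neighbors of $(k,\sigma)$ in $H$ have the same color. Together with the node itself they carry at most two colors, so the node is not in $H$.

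For $j>k$, all but at most one of the $k$ exchanges leave $\chi$ among the first $j-1$ entries. By induction, at most one out-neighbor of $(j,\sigma)$ lies in $H$, and again at most two colors are available. This proves the claim.

Taking $j=K$ shows that $H$ contains no node $(K,\sigma)$. Every directed cycle passes through such a node, so $H$ is acyclic. It therefore has a node with no out-neighbor, which contradicts validity. $\square$

On these digraphs a zero-delay code with decoder memory carries $k+1$ messages, while a code with a stateless decoder carries at most two.
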